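\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\DeclareMathOperator{\Price}{Price}
\DeclareMathOperator{\DP}{DefectedPrice}
\DeclareMathOperator{\AP}{AveragePrice}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\title{Three Humans Break Adaptive Algorithmic Collusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
AI pricing agents share markets with human sellers, and a capable agent should price well whichever of its rivals turn out to be human. In this work, we ask how much collusion such agents can sustain. We use the repeated pricing model of Collina, Arunachaleswaran and Jagadeesan, where humans defect to no-regret strategies, and we require the remaining AI agents to stay in equilibrium without being told who defected or how. Our main finding is a threshold at three humans. If $N$ such agents sustain the monopoly price, the highest average price they can retain is $(1+\ln N)/N$ after one defection, $(2+o(1))\ln^2 N/N^2$ after two, and zero after any three. Without this requirement, three defections can leave a price of $3/e^2$. We also find the exact tradeoff between the prices before and after three or more defections. Finally, agents who know the strategy that each seller would defect to, but not who defects, retain $(1+o(1))M!(\ln N/N)^M$ after a fixed number $M$ of defections.
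\end{abstract}

\section{Introduction}

Sellers who delegate pricing to AI agents can end up charging collusive prices, as experiments with RL agents \citep{calvano} and LLM agents \citep{fish} have shown. Since some sellers will keep setting prices by hand, it matters how many of them are needed to restore competition.

\citet{collina} formalize this question in a repeated Bertrand game with $N$ sellers. The AI agents play an equilibrium, and humans \emph{defect} from it to no-regret strategies. One typical defection lowers the price to $O(\ln N/N)$, and $M$ defections lower it to at most $M/e^{M-1}$. Both bounds are tight, so no fixed number of humans is certain to bring the price to the competitive level. These results concern agents that need not respond optimally once a defection occurs. The same paper shows that \emph{defection-aware} agents, who are told of a defection and then choose a new equilibrium, can keep the price near $1$. It offers this as a model of future agents that detect defections and adapt to them.

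However, an agent that has to detect a human has only prices to go on, and other AI agents can post the same prices. Whatever the agents concede to a human is therefore available to any agent that imitates one. This raises the question that we study: \emph{what price can be sustained by a single profile of AI agents that remains an equilibrium whichever sellers defect?} We call such a profile an \emph{adaptive equilibrium} (Section \ref{sec:model}).

Our main finding is that if an adaptive equilibrium sustains the monopoly price, then any three humans drive the price to zero, whichever no-regret strategies they use. The number three does not depend on $N$, and it cannot be lowered to two.

Our analysis gives matching upper and lower bounds on both sides of this threshold (Section \ref{sec:main}). The agents can protect some profit against three humans only by giving up profit when no human is present, and we determine this tradeoff exactly (Theorem \ref{thm:three} and Proposition \ref{prop:tight}). Whatever they give up, at least seven eighths of all triples make the price exponentially small in $N$. After one or two defections, the optimal average prices are $(1+\ln N)/N$ and $(2+o(1))\ln^2N/N^2$, and one equilibrium attains both (Theorems \ref{thm:twoupper} and \ref{thm:twolower}). The threshold arises because a price war between two players causes neither of them any regret. If two humans are present, an AI agent may therefore earn nothing, and it will imitate a third human unless that human also earns nothing.

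We then study two extensions (Section \ref{sec:extensions}). If the agents know the strategy that each seller would defect to, the collapse is gradual, and we find the optimal price for every $M\le N-1$. If the agents see only realized prices, the collapse at three humans persists.

\subsection{Related work}
Our work draws on research on algorithmic collusion, no-regret pricing, and robust equilibria.

\paragraph{Algorithmic collusion.} The closest work is \citet{collina}, whose model we adopt. Their equilibrium conditions are imposed at one set of defectors, which is either empty or known. We impose them at all sets at once. The value $(1+\ln N)/N$ for one defector is theirs, as is the perturbed equal revenue distribution that attains it; for that case, our contribution is to attain it with agents who still best respond. \citet{threats} show that high prices can persist between one no-regret learner and one optimizer. \citet{keppo} find experimentally that heterogeneity among agents can disrupt collusion.

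\paragraph{No-regret pricing.} The bound $M/e^{M-1}$ originates in the analysis of coarse equilibria of auctions by \citet[Theorem 5]{feldman}. \citet{maiti} prove exponential decay for general demand curves, and show that two no-\emph{swap}-regret sellers force competitive prices. \citet{nisan} rule out collusion in a logit duopoly for a class of learners that includes mean-based ones. Both papers also show that external regret guarantees alone permit high prices. We assume nothing about the humans beyond external regret, and obtain competitive prices from the incentives of the other sellers.

\paragraph{Robust equilibria.} Adaptive equilibrium is an ex post solution concept, related to belief-free equilibrium \citep{horner} and to fault-tolerant equilibrium \citep{eliaz,abraham}, with faults restricted to no-regret strategies. The idea that a strategic player may imitate a behavioral type is central to the theory of reputation \citep{fl}.

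\section{Model}\label{sec:model}

We recall the game in Section \ref{subsec:game}, define adaptive equilibria in Section \ref{subsec:eq}, and introduce our price measures in Section \ref{subsec:price}.

\subsection{Repeated pricing game}\label{subsec:game}

There are $N\ge4$ players and $T$ rounds. In round $t$, player $i$ chooses a distribution $P_{i,t}$ on $\{0,1/K,\dots,1\}$, where $K\ge2$, and prices are drawn independently. The players with the lowest price split that price equally, and the others earn $0$. We write $u_i$ for the expected payoff in one round. A player \emph{posts} $p$ if it chooses the point mass at $p$. Rounding to the grid is denoted by $\lfloor\cdot\rfloor_K$ and $\lceil\cdot\rceil_K$.

\subsection{Strategies, Defections, and Adaptive Equilibrium}\label{subsec:eq}

\paragraph{Strategies.} As in \citet{collina}, a strategy maps the past distributions of all players to a distribution for the current round. A strategy profile thus determines one sequence of distributions, which we call its \emph{path}. Let $V_i(t)$ be the total expected payoff of player $i$ in the first $t$ rounds, and let $U_i=V_i(T)/T$.

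\paragraph{Defections.} Let $\Reg_i(t)=\max_p\sum_{s\le t}u_i(p,P_{-i,s})-V_i(t)$. A strategy $R_i$ has \emph{regret $r$} if $\Reg_i(T)\le r$ however the others play. It then satisfies
\begin{equation}\label{eq:anytime}
\Reg_i(t)\le r\quad\text{for all }t\le T,
\end{equation}
because the others could post $0$ from round $t+1$ on. Given a profile $S$ of AI agents, a \emph{defection} by a set $I$ of humans replaces $S_I$ with such strategies $R_I$.

\begin{definition}\label{def:adaptive}
A profile $S$ is an \textbf{$(\epsilon,r)$-adaptive equilibrium} if, for every $I\subseteq[N]$ with $|I|\le N-2$, all strategies $R_I$ with regret $r$, every $j\notin I$, and every strategy $S_j'$,
\begin{equation}\label{eq:adaptive}
U_j(R_I,S_j',S_{-(I\cup\{j\})})\le U_j(R_I,S_{-I})+\epsilon .
\end{equation}
\end{definition}

The case $I=\emptyset$ is the usual repeated game equilibrium. For $|I|=1$, condition \eqref{eq:adaptive} is defection-awareness \citep[Definition 4.1]{collina}. What is new is that $S$ cannot depend on the defection. We impose no condition when only one AI agent remains.

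\subsection{Market Price}\label{subsec:price}

The sum $W(t)=\sum_iV_i(t)$ equals the total expected lowest price in the first $t$ rounds. The \emph{market price} is $\Price=W(T)/T$, and $\DP(I,S,R_I)=\Price(R_I,S_{-I})$. Given one defection strategy per player, $R=(R_1,\dots,R_N)$, let $\AP_M(S,R)$ be the average of $\DP(I,S,R_I)$ over all sets $I$ of size $M$.

Our bounds use the notation
\[
\phi(c)=\int_0^1\min\{1,c/x\}\,dx,\qquad \eta=\epsilon+\frac{r+1}{T}+\frac1K,\qquad r_0=\sqrt{T\ln(K+1)} .
\]
The function $\phi$ is continuous, concave and nondecreasing on $[0,\infty)$. On $(0,1]$ it equals $c(1+\ln(1/c))$ and is strictly increasing. The quantity $\eta$ collects the error terms, and $r_0$ is a standard regret bound. Informal statements refer to the limit $\eta\to0$ with $N$ fixed.

\section{Main Results: Defections from adaptive equilibria}\label{sec:main}

After a warmup (Section \ref{subsec:warmup}), we bound the price under three or more defections (Section \ref{subsec:upper}) and show that the bound is tight (Section \ref{subsec:tight}). We then find the optimal prices under one and two defections (Section \ref{subsec:two}).

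\subsection{Warmup}\label{subsec:warmup}

Adaptivity is compatible with full collusion. Say that an agent \emph{shuts down} if it posts $0$ in all remaining rounds.

\begin{proposition}[Warmup]\label{prop:warmup}
Suppose that every agent posts $1$, and shuts down once any player has done otherwise. This profile has market price $1$ and is $(1/T,r)$-adaptive for every $r$.
\end{proposition}

Indeed, a deviating agent gains at most $1$ in the first round in which it departs, and afterwards another agent posts $0$.

These agents retain nothing once a human undercuts them, so retaining a positive price requires some leniency. For example, the construction of \citet[Proposition 3.7]{collina} punishes a lone defector but tolerates two simultaneous defectors, who share a price of $2/e$. This is not adaptive. With one human present, an agent earns nothing by complying and about $1/e$ by posing as the second human. The rest of this section determines how much leniency is possible.

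\subsection{Upper Bound: Competitive Prices after Three Defections}\label{subsec:upper}

For $k\ge3$ and $L\in[0,1]$, define
\[
\psi_k=\frac{k}{e^{k-1}},\qquad b_k(L)=e^{1-k}\min\Bigl\{1,\frac{L}{1-\psi_k}\Bigr\}.
\]
Given a ranking of the players by $1,\dots,N$, let $\rank(I)$ be the largest rank of a member of $I$. Note that $\rank(I)\ge|I|$.

\begin{theorem}\label{thm:three}
Let $S$ be an $(\epsilon,r+1)$-adaptive equilibrium with $\Price(S)=1-L$. There is a ranking of the players such that, for every $I$ with $3\le|I|\le N-1$, all strategies $R_I$ with regret $r$, and every integer $3\le k\le\rank(I)$,
\[
\DP(I,S,R_I)\le\phi\bigl(b_k(L)+2k\eta\bigr)+\frac1K .
\]
In particular, if $\Price(S)=1$, then every such defection leaves a price of at most $\phi(6\eta)+1/K$.
\end{theorem}

Since $\phi(6\eta)\to0$, any three humans turn a monopoly price into the competitive price. No assumption on their profits is needed.

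The theorem also applies to agents who settle for less than the monopoly price. We always have $\phi(b_k(L))\le\psi_k$, so three humans of whom one has rank $k$ achieve the bound that previously required $k$ humans. At most a $2^{-M}$ fraction of the sets of size $M$ have rank at most $N/2$. All other sets leave a price of at most $\psi_{\lfloor N/2\rfloor+1}=e^{-\Omega(N)}$.

\paragraph{Proof ideas.} The key step is to show that, when at least three humans are present, a human stops earning as soon as it can be told apart from its AI agent.

\begin{lemma}\label{lem:visible}
Let $S$, $I$ and $R_I$ be as in Theorem \ref{thm:three}, and let $j\in I$. Suppose that on the path of $(R_I,S_{-I})$, player $j$ first departs from the prescription of $S_j$ in round $\tau$. Then $V_j(T)\le V_j(\tau-1)+1+\epsilon T$.
\end{lemma}

To see why, imagine that two of the other humans start a price war if $j$ behaves like its AI agent in round $\tau$. They still have low regret, so the agent must be willing to comply against them. The war is only hypothetical: the humans in the theorem need not behave this way.

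We combine this with the fact that the payoff of any single no-regret player limits the market price. The following form sharpens \citet[Lemma 3.4]{collina}, and its argument is due to \citet{feldman}.

\begin{lemma}\label{lem:share}
On any path, for any player $i$ and $t\ge1$, we have $W(t)/t\le\phi\bigl((V_i(t)+\Reg_i(t))/t\bigr)+1/K$. Consequently, for all $\lambda\ge0$ and $t\ge0$,
\begin{equation}\label{eq:linear}
W(t)\le t\bigl(e^{-\lambda}+1/K\bigr)+\lambda\bigl(V_i(t)+\Reg_i(t)\bigr).
\end{equation}
\end{lemma}

The first human to become visible must therefore earn its share while play still follows the all-AI path. During that time all of the humans have low regret, which forces the all-AI path itself to have low prices. The ranking orders the players by how long their regret stays low on that path. The proofs are in Appendices \ref{app:prelim}, \ref{app:visible} and \ref{app:three}.

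\subsection{Optimal construction for three or more defectors}\label{subsec:tight}

The bound in Theorem \ref{thm:three} is tight for every $k$ and $L$.

\begin{proposition}\label{prop:tight}
Let $3\le k\le N$, $L\in[0,1]$ and $\delta>0$. For all sufficiently large $K$ and $T$, there is a profile $S$ with $\Price(S)\ge1-L-\delta$ that is $(2/T,r)$-adaptive for every $r$, and there are strategies $R_1,\dots,R_k$ with regret $r_0$, such that every $I\subseteq[k]$ with $3\le|I|\le N-1$ satisfies
\[
\DP(I,S,R_I)\ge\phi(b_k(L))-\delta .
\]
\end{proposition}

Under any ranking, some triple in $[k]$ has rank at least $k$, so this matches the upper bound. The construction pays the first $k$ players in an opening phase, before anyone is known to be human. Those who then reveal themselves earn nothing more, and the price declines just fast enough that they feel no regret. We give the proof in Appendix \ref{app:tight}.

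\subsection{Optimal Prices under One or Two Defections}\label{subsec:two}

Lemma \ref{lem:visible} needs two other humans, and below this threshold a monopoly cartel can retain a positive price. Let
\[
c_1=\frac1N,\qquad c_2=\frac{\ln N}{N(N-1)},\qquad\text{so that}\qquad \phi(c_1)=\frac{1+\ln N}{N},\qquad\phi(c_2)=(2+o(1))\frac{\ln^2N}{N^2}.
\]
An equilibrium can favor particular players \citep[Proposition 3.2]{collina}, so we average over the identities of the defectors.

\begin{theorem}\label{thm:twoupper}
Let $S$ be an $(\epsilon,r)$-adaptive equilibrium, and let $R_1,\dots,R_N$ have regret $r$. For $M\in\{1,2\}$, it holds that $\AP_M(S,R)\le\phi(c_M)+N^3\eta$.
\end{theorem}

\begin{theorem}\label{thm:twolower}
For every $\delta>0$ there is $C=C(N,\delta)$ such that, for all $K,T\ge C$ and $r\ge r_0$, some $(Cr/T,r)$-adaptive equilibrium $S$ with $\Price(S)=1$ satisfies the following.
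\begin{enumerate}[label=(\roman*),nosep]
\item Every player $i$ and every $R_i$ with regret $r$ satisfy $\DP(\{i\},S,R_i)\ge\phi(c_1)-\delta-Cr/T$.
\item There are $R_1,\dots,R_N$ with regret $r_0$ such that $\DP(I,S,R_I)\ge\phi(c_2)-\delta$ whenever $|I|=2$.
\end{enumerate}
\end{theorem}

\paragraph{Proof ideas.} On average the first human earns at most $c_1$. By Lemma \ref{lem:share}, this leaves at most $(\phi(c_1)-c_1)/(N-1)=c_2$ per remaining agent, which in turn limits what a second human can earn.

For the construction, the agents must actually receive $c_2$ each, against every no-regret human. They therefore take turns playing the threat distribution. The harder problem is that an agent might pose as a human while a real human is still behaving like an agent. To prevent this, the agents audit the regret of a lone defector. Passing the audit requires high prices, and at high prices any undeclared human soon reveals itself, which triggers a shutdown. The proofs are in Appendices \ref{app:twoupper} and \ref{app:twolower}.

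\paragraph{Implications of Theorems \ref{thm:three}, \ref{thm:twoupper} and \ref{thm:twolower}.} Among adaptive equilibria with price $1$, the optimal average prices after one, two and three defections are exactly $\phi(c_1)$, $\phi(c_2)$ and $0$. For $N=10$, these are about $0.33$, $0.12$ and $0$. The corresponding values without adaptivity are about $0.33$, $0.74$ and $0.41$.

\section{Extensions}\label{sec:extensions}

We now vary what the agents know about the humans (Section \ref{subsec:known}) and what the players observe (Section \ref{subsec:realized}). The proofs are in Appendix \ref{app:extensions}.

\subsection{Known defection strategies}\label{subsec:known}

Suppose that the agents know the strategy $R_i$ that each seller would use by hand, and are unsure only about who defects. Call $S$ \emph{$\epsilon$-adaptive for $R$} if \eqref{eq:adaptive} holds for these particular strategies and all $|I|\le N-2$. Extend $c_1,c_2$ by
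\begin{equation}\label{eq:recursion}
c_{M+1}=\frac{\phi(c_M)-Mc_M}{N-M}\qquad(1\le M\le N-1).
\end{equation}

\begin{theorem}\label{thm:known}
\begin{enumerate}[label=(\roman*),nosep]
\item If $R_1,\dots,R_N$ have regret $r$ and $S$ is $\epsilon$-adaptive for $R$, then $\AP_M(S,R)\le\phi(c_M)+N^3\eta$ for all $1\le M\le N-1$.
\item For every $\delta>0$ and all sufficiently large $K$ and $T$, there are strategies $R$ with regret $r_0$ and a profile $S$ with price $1$ that is $O_{N,\delta}(1/T)$-adaptive for $R$, such that $\DP(I,S,R_I)\ge\phi(c_{|I|})-\delta$ whenever $1\le|I|\le N-1$.
\item For fixed $M$ and $N\to\infty$, we have $\phi(c_M)=(1+o(1))\,M!\,(\ln N/N)^M$.
\end{enumerate}
\end{theorem}

Thus one profile is optimal for all $M$ at once. Uncertainty about identities alone makes the $M$th human multiply the price by about $M\ln N/N$ in a large market. The drop to zero in Theorem \ref{thm:three} is the additional effect of uncertainty about strategies.

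\subsection{Observing only realized prices}\label{subsec:realized}

When distributions are observed, a human becomes visible in a definite round. Suppose instead that strategies depend only on past realized prices, so that a human may never be identified with certainty. We now compute $V_i$, $W$ and $\Reg_i$ from realized prices, and take expectations to define $U_i$ and $\Price$. A strategy has regret $r$ if $\E[\max_{0\le t\le T}\Reg_i(t)]\le r$ against all adaptive, possibly correlated, opponents. Definition \ref{def:adaptive} is otherwise unchanged.

\begin{theorem}\label{thm:realized}
In this model, let $S$ be an $(\epsilon,r+1)$-adaptive equilibrium with $\Price(S)=1-L$. If $3\le M=|I|\le N-1$ and the strategies $R_I$ have regret $r$, then
\[
\DP(I,S,R_I)\le\phi\bigl(b_M(L)+5M\sqrt\eta\bigr)+\frac1K .
\]
\end{theorem}

Taking $L=0$ shows that three humans still break a monopoly cartel.

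\section{Discussion}

We studied AI agents that must remain in equilibrium whichever of their rivals are human. Such agents can sustain the monopoly price and retain part of it against one or two humans, but they retain none of it against three. Together with the defection-aware result of \citet{collina}, this shows that the effect of adaptation depends on how agents learn of a defection. Being told who is human can protect collusion, while having to infer it from prices weakens collusion. In this model, verified labels for human sellers could therefore raise prices.

\paragraph{Limitations.} Adaptive equilibrium is demanding, since it asks for a best response to every no-regret strategy, including those that start price wars. Theorem \ref{thm:known} treats the opposite extreme, and we leave intermediate classes of strategies open. Our lower bounds for two or more humans use specially designed no-regret strategies. Some such choice is necessary, because two humans can hold the price at $0$ without regret. Our bounds on average prices assume that a seller's defection strategy does not depend on who else defects. Finally, we assume identical goods and equal costs.

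\appendix

\section{Preliminaries on Equal Revenue Bounds and Cycles}\label{app:prelim}

The equal revenue distribution with parameter $c\in(0,1]$ satisfies $\Pr[X\ge x]=\min\{1,c/x\}$ for $x\in(0,1]$. It has an atom of mass $c$ at $1$, and its mean is $\phi(c)$.

\begin{proof}[Proof of Lemma \ref{lem:share}]
Let $X$ be the lowest price in a uniformly random round among the first $t$, and let $b=(V_i(t)+\Reg_i(t))/t$. A fixed grid price $p$ would win outright whenever $X>p$, so $p\Pr[X>p]\le b$. Hence
\[
\frac{W(t)}t=\frac1K\sum_{\ell=0}^{K-1}\Pr[X>\ell/K]\le\frac1K+\frac1K\sum_{\ell=1}^{K-1}\min\{1,bK/\ell\}\le\frac1K+\phi(b).
\]
Splitting the integral that defines $\phi$ at $e^{-\lambda}$ gives $\phi(b)\le e^{-\lambda}+\lambda b$, which proves \eqref{eq:linear}. The case $t=0$ is trivial.
\end{proof}

Our constructions divide the revenue of this distribution among the players using a deterministic cycle.

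\begin{lemma}\label{lem:cycle}
Let $c\in(0,1]$, let $B\ge1$ be an integer, and let $v_1,\dots,v_N\ge0$ satisfy $\sum_iv_i\le\phi(c)-(N+1)/B-2/K$. There is a sequence of $B$ price vectors over which each player $i$ earns between $Bv_i$ and $Bv_i+1$, and no fixed price would earn any player more than $Bc$.
\end{lemma}

\begin{proof}
For $\ell\in[B]$, let $y_\ell=\lfloor\min\{1,cB/\ell\}\rfloor_K$ and $z_\ell=\max\{y_\ell-1/K,0\}$. Comparison with an integral gives
\[
\sum_\ell z_\ell\ge B\phi(c)-1-2B/K\ge B\sum_iv_i+N .
\]
Go through the players in order, and assign rounds to player $i$ until their values $z_\ell$ sum to at least $Bv_i$. Each overshoot is at most $1$, so there are enough rounds. In an assigned round $\ell$, its owner posts $z_\ell$ and the others post $y_\ell$, so the owner earns $z_\ell$ and the others earn $0$. In unassigned rounds everyone posts $0$. A fixed price $p>0$ earns at most $p$ per round, and only in rounds with $p\le y_\ell$. There are at most $cB/p$ of these.
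\end{proof}

We call this a \emph{$c$-cycle with targets $v_i$}. If it is repeated for $n$ rounds, player $i$ earns between $nv_i-B$ and $n(v_i+1/B)+B$. If $v_i\ge c$, the regret of player $i$ over these rounds is at most $B$.

\paragraph{Scripted humans.} We use a standard way to turn prescribed play into a no-regret strategy \citep[see][]{brown,collina}. Multiplicative weights tuned for horizon $T$ has regret at most $\sqrt{(T/2)\ln(K+1)}$ over any number of rounds up to $T$ \citep[Theorem 2.2]{cbl}. Suppose that a script keeps a player's regret at most $B+1$ as long as everyone follows it. A \emph{scripted human} follows the script, and starts multiplicative weights afresh once someone has left the script or the script calls for a shutdown. Its regret is at most $B+2+\sqrt{(T/2)\ln(K+1)}$. This is at most $r_0$ once $T$ is large in terms of $B$.

\section{Omitted Proofs from Section \ref{sec:main}}

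\subsection{Proof of Lemma \ref{lem:visible}}\label{app:visible}

\begin{proof}
Pick distinct $g,g'\in I\setminus\{j\}$. Let $H$ be the history of the first $\tau$ rounds when $j$ uses $S_j$ and all other strategies are unchanged. It agrees with the original path before round $\tau$ and differs from it in round $\tau$.

Let $R_g'$ follow $R_g$, with one exception. If the first $\tau$ rounds equal $H$, it posts $0$ from round $\tau+1$ up to and including the first round after $\tau$ in which $g'$ does not post $0$. It then resumes $R_g$, with these inserted rounds deleted from the history. In an inserted round where $g'$ posts $0$, every price earns $0$. At most one other round is inserted, and it adds at most $1$ to the regret. The remaining rounds form a play of $R_g$, so by \eqref{eq:anytime} the strategy $R_g'$ has regret $r+1$. Define $R'_{g'}$ symmetrically, and leave the other humans unchanged.

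Now apply \eqref{eq:adaptive} to the set $I\setminus\{j\}$ with these strategies. If $j$ uses $S_j$, then $H$ occurs and $g,g'$ post $0$ forever, so $j$ earns at most $V_j(\tau-1)+1$ in total. If $j$ deviates to $R_j$, then $H$ does not occur, the original path results, and $j$ earns $V_j(T)$. The gain is at most $\epsilon T$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:three}}\label{app:three}

\begin{proof}
\textbf{The ranking.} Let $\sigma_i$ be the largest $t\in\{0,\dots,T\}$ such that, on the path of $S$, we have $\Reg_i(s)\le r$ for all $s\le t$. Rank the players in nonincreasing order of $\sigma_i$.

\medskip\noindent\textbf{The common prefix.} Let $t$ be the number of initial rounds in which the paths of $S$ and $(R_I,S_{-I})$ agree. All payoffs below refer to the second path. If $t<T$, some $j\in I$ first departs from $S_j$ in round $t+1$, and Lemma \ref{lem:visible} gives
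\begin{equation}\label{eq:after}
V_j(T)\le V_j(t)+1+\epsilon T .
\end{equation}
If $t=T$, this holds for any $j\in I$.

By \eqref{eq:anytime}, every $i\in I$ has $\sigma_i\ge t$, and hence so does every player of rank at most $\rank(I)$. Choose a set $A$ of $k$ such players that contains $j$. Let $F=T/K+(k-1)r$. Taking $\lambda=k-1$ in \eqref{eq:linear} gives
\[
W(t)\le te^{1-k}+(k-1)V_i(t)+F\qquad\text{for all }i\in A .
\]
Average this over $A\setminus\{j\}$, whose payoffs sum to at most $W(t)-V_j(t)$, and separately over $A$, whose payoffs sum to at most $W(t)$. We obtain
\begin{equation}\label{eq:prefix}
V_j(t)\le te^{1-k}+F,\qquad W(t)\le t\psi_k+kF .
\end{equation}

\noindent\textbf{Market price calculation.} The first $t$ rounds also lie on the path of $S$, and prices never exceed $1$. Thus $LT\ge t-W(t)\ge t(1-\psi_k)-kF$. Since $t\le T$ and $\psi_k<1/2$,
\[
te^{1-k}\le Tb_k(L)+\frac{\psi_k}{1-\psi_k}F\le Tb_k(L)+F .
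\]
With \eqref{eq:after} and \eqref{eq:prefix}, this gives
\[
V_j(T)+r\le Tb_k(L)+2F+1+\epsilon T+r\le T\bigl(b_k(L)+2k\eta\bigr).
\]
Lemma \ref{lem:share}, applied to $j$ at time $T$, proves the bound. For the last claim, take $k=3$ and $L=0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:tight}}\label{app:tight}

\begin{proof}
Proposition \ref{prop:warmup} covers $L=0$, so let $s=\min\{1,L/(1-\psi_k)\}>0$. Take $c$ slightly below $e^{1-k}$, so that $kc<\phi(c)$. For a large constant $B$ and all large $K$, there is a $c$-cycle with target $c$ for the players in $[k]$ and target $0$ for the others. Let $T_1$ be the largest multiple of $B$ strictly below $sT$.

\medskip\noindent\textbf{Equilibrium profile.} The agents repeat the cycle for $T_1$ rounds and post $1$ in round $T_1+1$. Let $D$ be the set of players who do not post $1$ in that round. If $D=\emptyset$, everyone posts $1$ from then on. If $D=[N]$, the agents shut down. Otherwise, in each round $t\ge T_1+2$, the first player outside $D$ posts $\lfloor cT_1/t\rfloor_K$ and everyone else posts $1$. Any departure in a round other than $T_1+1$ triggers a shutdown.

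Suppose that $j$ deviates while some other player follows $S$. If $j$ first departs in round $T_1+1$, then $j\in D$, and $j$ earns nothing in later rounds in which everyone follows the script. It can therefore profit in at most two rounds after round $T_1$. Any other first departure gains at most $1$. Hence $S$ is $(2/T,r)$-adaptive for every $r$. Its price is at least $1-s(1-kc)$, which is at least $1-L-\delta$ for $c$ close enough to $e^{1-k}$.

\medskip\noindent\textbf{Construction of the defectors.} For $i\in[k]$, let $R_i$ be the scripted human who posts $0$ in round $T_1+1$; the script allows any action in that round. Its regret along the script is at most $B$ through round $T_1$, by which time it has earned at least $cT_1$. A fixed price $p>0$ earns at most $\min\{p,c\}T_1$ in these rounds and at most $1$ in the next. Afterwards it earns only in rounds $t\le cT_1/p$, for a total of at most $\max\{c-p,0\}T_1$. The sum is at most $cT_1+1$, so $R_i$ has regret $r_0$.

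\medskip\noindent\textbf{Market price calculation.} If $I$ defects, then $D=I$, and the price is at least
\[
\frac1T\Bigl(kcT_1+\sum_{t=T_1+2}^T\frac{cT_1}t\Bigr)-\frac1K .
\]
As $K,T\to\infty$, this tends to $sc(k+\ln(1/s))$. As $c\to e^{1-k}$, that tends to $\phi(se^{1-k})=\phi(b_k(L))$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:twoupper}}\label{app:twoupper}

We prove the more general Theorem \ref{thm:known}(i).

\begin{proof}
\textbf{Step 1: The recursion.} Let $\lambda_M=\ln(1/c_M)$ and $d_M=1+\lambda_M-M$. Then \eqref{eq:recursion} reads $c_{M+1}=c_Md_M/(N-M)$, so
\[
d_{M+1}=(d_M-1-\ln d_M)+\ln(N-M).
\]
The function $d-1-\ln d$ is nonnegative and increasing for $d\ge1$. Thus $d_M\in[1,N-M]$ implies $d_{M+1}\in[\ln(N-M),N-M-1]$. Since $d_1=\ln N\in[1,N-1]$, induction gives $d_M\in[1,N-M]$ for $M\le N-2$, and $d_{N-1}\in[\ln2,1]$. In particular, $c_1,\dots,c_N$ are positive, $0\le\lambda_M\le N-1$ for $M\le N-1$, and $\lambda_M\ge M$ for $M\le N-2$.

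\medskip\noindent\textbf{Step 2: Imitation.} Let $p_M=\AP_M(S,R)$. Let $h_M$ be the expected utility of a uniformly random defector when a uniformly random set of size $M$ defects. Averaging \eqref{eq:linear} with $\lambda=\lambda_M$ gives
\begin{equation}\label{eq:tangent}
p_M\le\phi(c_M)+\lambda_M(h_M-c_M)+\lambda_Mr/T+1/K .
\end{equation}
Next, average \eqref{eq:adaptive} with $S_j'=R_j$ over all pairs $(I,j)$ with $|I|=M$ and $j\notin I$. This gives $h_1\le1/N+\epsilon$ and, for $1\le M\le N-2$,
\[
h_{M+1}\le\frac{p_M-Mh_M}{N-M}+\epsilon\le c_{M+1}+\frac{\lambda_M-M}{N-M}(h_M-c_M)+N\eta .
\]
The coefficient of $h_M-c_M$ lies in $[0,1]$ by Step 1. Hence $h_M-c_M\le MN\eta$ for all $M\le N-1$. Substituting in \eqref{eq:tangent} gives $p_M\le\phi(c_M)+N^3\eta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:twolower}}\label{app:twolower}

\begin{proof}
Constants in $O(\cdot)$ depend only on $N$ and $\delta$. Note that $r\ge1$.

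\medskip\noindent\textbf{Parameters.} For $N\ge4$ we have $e^{1-N}<c_2<1/e$. Fix $c\in(e^{1-N},c_2)$ with $\phi(c)>\phi(c_2)-\delta$. Then $2c<\phi(c)<Nc$, so $(\phi(c)-2c)/(N-2)$ lies in $(0,c)$. Choose $v>0$ slightly below this number, so that $w_2=2c+(N-2)v$ satisfies
\[
\max\{\phi(v),\ \phi(c_2)-\delta\}<w_2<\phi(c).
\]

Following \citet[Theorem 3.5]{collina}, we perturb an equal revenue distribution. For $\gamma\in(0,1/N)$, let $Y$ equal $1$ with probability $\gamma$, and otherwise have the equal revenue distribution with parameter $(1/N-\gamma)/(1-\gamma)$. Then
\begin{equation}\label{eq:Y}
\Pr[Y=1]=1/N,\qquad x\Pr[Y\ge x]\le1/N-\gamma(1-x)\quad\text{for }x\in[0,1].
\end{equation}
Its mean $y$ is at most $\phi(c_1)$ and tends to $\phi(c_1)$ as $\gamma\to0$. Let $a=\phi(c_1)/(N-1)$, which is less than $c_1$ because $1+\ln N<N-1$. Since also $\phi(c_1)=1/N+(N-1)c_2$, we can fix $\gamma$ and $w_1$ with
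\[
\max\{\phi(a),\ \phi(c_1)-\delta,\ 1/N+(N-1)c\}<w_1<y .
\]

Fix $B$ so large that $\phi(v+1/B)<w_2$, that $1/N+(N-1)(c+1/B)<w_1$, and that $w_2<\phi(c)-(N+1)/B$. For large $K$, each pair of players then has a $c$-cycle with target $c$ for the pair and target $v$ for the others. We also take $K\ge4$ so large that $N(1+1/\gamma)/K\le y-w_1$. Let $Z=\lceil Y\rceil_K-1/K$, so that $Y-1/K\le Z<Y$.

\medskip\noindent\textbf{Equilibrium profile.} The agents post $1$ through the first round $\tau$ in which some player does not. Let $D$ be the set of players who do not post $1$ in that round. From round $\tau+1$ on, the agents act as follows.
\begin{itemize}[leftmargin=*]
\item If $D=\{i\}$, the other players rotate as leader. The leader plays the distribution of $Z$, and the remaining players outside $D$ post $1$. Player $i$ is free to choose any prices (for definiteness, $S_i$ posts $1$). The agents shut down after any round in which a player outside $D$ departs or $\Reg_i$ exceeds $r$.
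\item If $|D|=2$, the agents repeat the cycle for $D$, and shut down after any departure from it.
\item If $|D|\ge3$, the agents shut down immediately.
\end{itemize}
Clearly $\Price(S)=1$. Call a round after $\tau$ \emph{regular} if no shutdown has been triggered by its end, and let $n$ be the number of regular rounds. If some player follows $S$, all payoffs vanish after round $\tau+n+1$.

\medskip\noindent\textbf{Step 1: Payoffs when $D=\{i\}$.} Let $x_t$ be the mean price of $i$ in round $t$. By \eqref{eq:Y}, player $i$ earns at most $1/N-\gamma(1-x_t)$ in a regular round. The fixed price $1-2/K$ would win whenever $Y=1$, and so would earn at least $1/N-1/K$. Before round $\tau$, it would earn at least as much as $i$ does. The regret test is passed in the last regular round, so
\[
\sum_{t\text{ regular}}(1-x_t)\le\frac{r+1+n/K}{\gamma}.
\]
Since $\min\{x,Z\}\ge Z-(1-x)$, the expected lowest price in a regular round is at least $y-1/K-(1-x_t)$. Therefore any $m\ge n/N-1$ regular rounds have total price at least
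\begin{equation}\label{eq:soloprice}
my-\frac{n(1+1/\gamma)}K-O(r)\ge mw_1-O(r).
\end{equation}
Only $i$ and the leader can win a regular round, because $Z<1$. Each $j\ne i$ leads a number of regular rounds within $1$ of $n/(N-1)$. In each of them, $i$ earns at most $1/N$ and $j$ earns at most $y$. By \eqref{eq:soloprice} and the choice of $B$, the payoff $G_j$ of $j$ over the regular rounds satisfies
\begin{equation}\label{eq:soloshare}
n(c+1/B)-O(r)\le G_j\le na+1 .
\end{equation}

\noindent\textbf{Step 2: Humans reveal themselves quickly.} The equilibrium claim and part (i) are trivial if $T\le5r$ and $C\ge5$, so assume that $T>5r$ when proving them. Suppose that a player $g$ uses a strategy with regret $r$. While everyone posts $1$, its regret grows by at least $1/4$ per round. Hence $\tau$ exists, and $\tau\le4r+1$.

We claim that $n=O(r)$ if $g\notin D$ or $|D|\ge3$. In the latter case $n=0$. Otherwise, let $(w,\alpha)=(w_1,a)$ if $|D|=1$, and let $(w,\alpha)=(w_2,v+1/B)$ if $|D|=2$. In both cases $w>\phi(\alpha)$. At time $t=\tau+n$, Step 1 or the cycle guarantees give
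\[
W(t)\ge tw-O(r),\qquad V_g(t)\le t\alpha+O(r).
\]
On the other hand, \eqref{eq:anytime} and \eqref{eq:linear} with $\lambda=\ln(1/\alpha)$ give $W(t)\le t(\phi(\alpha)+1/K)+O(r)$. Once $1/K\le(w-\phi(\alpha))/2$, this forces $t=O(r)$.

\medskip\noindent\textbf{Step 3: $S$ is adaptive.} Fix $I$ with $|I|\le N-2$, strategies $R_I$ with regret $r$, and a deviation by $j\notin I$. Some other player follows $S$. If $I=\emptyset$, then $j$ earns at most $1/N$ in all but two rounds, and so gains at most $2$ in total. Let $I\ne\emptyset$, and let $\tau$ and $D$ refer to the path of the deviation.

If $j\notin D$, then $j$ follows $S_j$ through round $\tau$. Its first departure either triggers a shutdown or comes after one, so it gains at most $1$.

If $j\in D$, then by Step 2 it earns $O(r)$ in total, unless $I\subseteq D$ and $|D|\le2$. In this remaining case, $I=\{i\}$ and $D=\{i,j\}$, and the cycle gives $j$ at most $T(c+1/B)+O(r)$. Had $j$ complied, player $i$ would have departed alone in the same round $\tau$, and by \eqref{eq:anytime} all later rounds would have been regular. By \eqref{eq:soloshare}, $j$ would then have earned at least $T(c+1/B)-O(r)$. In every case the total gain is $O(r)$.

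\medskip\noindent\textbf{Step 4: Market prices.} With a single human, $n=T-\tau$, so \eqref{eq:soloprice} gives a price of at least $w_1-O(r/T)$. This proves (i). For (ii), let $R_i$ post $0$ in round $1$. If $|D|=2$, it continues as a scripted human following the cycle for $D$, and otherwise it runs multiplicative weights. Its target in that cycle is $c$, so it has regret $r_0$. Any pair of these humans produces a price of at least $w_2-O(1/T)$, which exceeds $\phi(c_2)-\delta$ for large $T$.
\end{proof}

\section{Omitted Proofs from Section \ref{sec:extensions}}\label{app:extensions}

\subsection{Proof of Theorem \ref{thm:known}}

\begin{proof}
Part (i) was proved in Appendix \ref{app:twoupper}.

\medskip\noindent\textbf{Part (ii).} Fix $\theta\in(0,1)$ with $1-\theta<\delta$. For each set $D$ of size $1\le M\le N-1$, take a $(\theta c_M)$-cycle with target $\theta c_M$ on $D$ and target $\theta c_{M+1}+1/B$ outside $D$. By \eqref{eq:recursion}, the targets sum to at most $\theta\phi(c_M)+N/B$. Since $\theta\phi(c_M)<\phi(\theta c_M)$, these cycles exist for a large constant $B$ and all large $K$. We also require $\theta c_1+1/B\le1/N$.

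The agents post $1$ in round $1$. Let $D$ be the set of players who do not. The agents keep posting $1$ if $D=\emptyset$, shut down if $D=[N]$, and otherwise repeat the cycle for $D$. Any later departure triggers a shutdown. Let $R_i$ be the scripted human who posts $0$ in round $1$, where the script allows any action. It has regret $r_0$. If a set $I$ of size $1\le M\le N-1$ defects, then $D=I$, and the price is at least $\theta\phi(c_M)-O(1/T)$.

Now let $0\le M=|I|\le N-2$ and $j\notin I$. By complying, $j$ earns at least $T(\theta c_{M+1}+1/B)-O(1)$. By departing in round $1$, it makes $D=I\cup\{j\}$, and earns at most $T(\theta c_{M+1}+1/B)+O(1)$. A later first departure gains at most $1$. Thus $S$ is $O(1/T)$-adaptive for $R$.

\medskip\noindent\textbf{Part (iii).} We claim that $c_M\sim(M-1)!\,(\ln N)^{M-1}/N^M$. This holds for $M=1$. If it holds for $M$, then $d_M\sim M\ln N$, and $c_{M+1}=c_Md_M/(N-M)$ gives it for $M+1$. Finally, $\phi(c_M)=c_M(d_M+M)\sim M!\,(\ln N/N)^M$.
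\end{proof}

\subsection{Proof of Theorem \ref{thm:realized}}

\begin{proof}
We may assume that $\eta\le1$. Let $\theta=\sqrt\eta$. Expectations are under $(R_I,S_{-I})$ unless stated otherwise. Let $H_t$ be the history of the first $t$ rounds, and let $p_{j,t}$ and $u_{j,t}$ be the realized price and payoff of $j$. For $j\in I$, define
\[
\pi_{j,t}=\prod_{s\le t}S_j(p_{j,s}\mid H_{s-1}),
\]
the probability that the agent $S_j$ would have chosen the prices of $j$ so far. This is nonincreasing in $t$, and $\pi_{j,0}=1$.

\medskip\noindent\textbf{Step 1: A replacement for Lemma \ref{lem:visible}.} We claim that every $j\in I$ satisfies
\begin{equation}\label{eq:soft}
\E\sum_t(1-\pi_{j,t})u_{j,t}\le1+\epsilon T .
\end{equation}
Fix a deterministic strategy $f$ for $j$, and write $\E_f$ for the expectation when $f$ replaces $R_j$. Modify two other humans as in Appendix \ref{app:visible}, with the war now starting after the first round in which the price of $j$ differs from the prescription of $f$. Deleting the inserted rounds again leaves a play of the original strategy against adaptive opponents, so the modified strategies have regret $r+1$.

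Against them, $f$ starts no war and earns $\E_f\sum_tu_{j,t}$. Under $S_j$, a history of length $t$ that is consistent with $f$ has $\pi_{j,t}$ times the probability it has under $f$. The first inconsistent round pays at most $1$, and later rounds pay $0$. So $S_j$ earns at most $\E_f\sum_t\pi_{j,t}u_{j,t}+1$. Now \eqref{eq:adaptive} gives \eqref{eq:soft} with $\E_f$ in place of $\E$. Drawing the action of $R_j$ at every history in advance writes $R_j$ as a mixture of deterministic strategies, and averaging over $f$ proves the claim.

\medskip\noindent\textbf{Step 2: The prefix.} Let $t^*$ be the largest $t\le T$ such that $\pi_{j,t}\ge1-\theta$ for all $j\in I$. Choose $J\in I$ with $\pi_{J,t^*+1}<1-\theta$, or choose $J\in I$ arbitrarily if $t^*=T$. Summing \eqref{eq:soft} over $I$ gives
\[
\E[V_J(T)-V_J(t^*)]\le M(1+\epsilon T)/\theta\le M\theta T .
\]
Let $F=T/K+\sum_{i\in I}\max_{0\le t\le T}\Reg_i(t)$, so that $\E F\le M\eta T$. Lemma \ref{lem:share} holds on every realized history. Averaging \eqref{eq:linear} with $\lambda=M-1$ over $I\setminus\{J\}$ and over $I$ gives
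\[
V_J(t^*)\le t^*e^{1-M}+F,\qquad W(t^*)\le t^*\psi_M+MF .
\]

\noindent\textbf{Step 3: Comparison with the all-AI market.} The event $t\le t^*$ is determined by $H_t$. On this event, the probability of $H_t$ under $S$ is at least $\prod_{j\in I}\pi_{j,t}\ge1-M\theta$ times its probability under $(R_I,S_{-I})$. Summing the shortfall from price $1$ over these rounds gives
\[
LT\ge(1-M\theta)\,\E[t^*-W(t^*)]\ge(1-\psi_M)\E t^*-M\E F-M\theta T .
\]
Since $t^*\le T$ and $\psi_M<1/2$, we get $e^{1-M}\E t^*\le Tb_M(L)+\E F+\theta T$. Combining this with Step 2,
\[
\E[V_J(T)+\Reg_J(T)]\le Tb_M(L)+3\E F+(M+1)\theta T\le T\bigl(b_M(L)+5M\theta\bigr).
\]
Applying Lemma \ref{lem:share} to $J$ on each history, and then Jensen's inequality, completes the proof.
\end{proof}

\end{document}
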